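\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Exactness can cost full width in deep belief networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every \(n\ge3\), we give a strictly positive distribution on \(\{-1,1\}^n\) that sigmoid belief networks with five hidden units approximate arbitrarily well, but whose exact representation with finite parameters needs a hidden layer of \(n\) units, at any depth. The bound \(n\) is sharp. We also show that Smirnov's passage from approximation to exactness can fail altogether: deep networks of width \(n\) with a singular output matrix are universal approximators, but are not exact. We determine which strictly positive distributions they miss.
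\end{abstract}

\maketitle

\section{Main results}\label{intro}
Let \(\sigma(t)=1/(1+e^{-t})\). A sigmoid belief network is a Markov chain of layers
\[
V_N\to V_{N-1}\to\cdots\to V_0,
\qquad V_k\in\{-1,1\}^{d_k},\qquad N\ge1.
\]
The units of each layer are sampled independently, given the layer above, according to
\[
\mathbb P\bigl(V_k(j)=1\mid V_{k+1}\bigr)=\sigma\bigl(U_k(j)\bigr),
\qquad U_k=W_kV_{k+1}+b_k.
\]
At the top there is no conditioning, and \(U_N=b_N\). All weights and biases are finite real numbers. The network \emph{represents} the law of \(V_0\), and we write \(n=d_0\). The other layers are hidden, and the size of the largest one is the \emph{width}. We call \(W_0\) the \emph{output matrix}. The \emph{output norm} is the largest value that \(|U_0(j)|\) can take, namely
\[
\max_j\Bigl(|b_0(j)|+\sum_k|W_0(j,k)|\Bigr).
\]

Sutskever and Hinton \cite{SH} constructed networks of width \(n+1\) that approximate any distribution on \(\{-1,1\}^n\). Smirnov \cite{Smirnov} showed that the same networks represent every strictly positive distribution exactly. In that construction, exactness costs no additional unit. It is natural to ask how far this extends. If a strictly positive distribution is a limit of small networks, is it represented by a small network? Is every universal approximator exact? We answer both questions negatively.

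For \(n\ge3\), set:
\[
\pi_n(x)\propto\exp\Bigl(\frac{x_1x_2(x_3+\cdots+x_n)}{4n}\Bigr),
\qquad x\in\{-1,1\}^n.
\]
All values of \(\pi_n\) lie within a factor \(2\) of \(2^{-n}\).

\begin{theorem}\label{gap}
Let \(n\ge3\) and \(B\ge1\).
\begin{enumerate}[label=\textup{(\alph*)}]
\item A network with layer sizes \((d_0,d_1,d_2)=(n,3,2)\) and output norm \(B\) approximates \(\pi_n\) within \(5e^{-B}\) in total variation.
\item Every network that represents \(\pi_n\) exactly has \(d_1\ge n\). More precisely, if a network of any size has \(\rank W_0\le r\le n-1\) and output norm at most \(B\), then its law \(\rho\) satisfies
\[
\|\rho-\pi_n\|_{\rm TV}\ge\frac{q_{n,r}}{1280\,n^4}\,e^{-B},
\qquad
q_{n,r}:=2^{1-n}\sum_{k=r}^{n-1}\binom{n-1}{k}.
\]
\item A network of width \(n\) and output norm \(2\) represents \(\pi_n\) exactly.
\end{enumerate}
\end{theorem}

Thus, no function of the size needed for approximation bounds the size needed for exactness. The lower bound cannot be raised, because width \(n\) suffices for every strictly positive distribution (Proposition~\ref{width}). For \(r\le n/2\), we have \(q_{n,r}\ge1/2\). Hence, at a given output norm, networks of width \(n/2\) and unlimited depth improve on the bound \(5e^{-B}\) by at most a factor \(O(n^4)\). At width \(n\), the error drops to zero.

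The second result concerns a whole class of networks. Call a strictly positive distribution \(\pi\) \emph{balanced} if
\[
\pi(x)\pi(-x)\quad\text{does not depend on }x.
\]
Call a coordinate \emph{isolated} if it is independent of the vector formed by the other coordinates. For example, \(\pi_n\) is balanced and has no isolated coordinate.

\begin{theorem}\label{singular}
Let \(n\ge3\), and let \(\mathcal S\) be the class of networks with \(2^n+1\) layers of \(n\) units each and \(\det W_0=0\).
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every distribution on \(\{-1,1\}^n\) is a limit of laws of networks in \(\mathcal S\).
\item A strictly positive distribution fails to be represented in \(\mathcal S\) if and only if it is balanced and has no isolated coordinate. In that case, no network of any size with \(\rank W_0<n\) represents it.
\item The laws of all networks with \(\rank W_0\le n-2\), of all sizes, are not dense in the probability simplex.
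\end{enumerate}
\end{theorem}

So the output rank needed for universal approximation is \(n-1\), while the rank needed for exactness is \(n\). The class \(\mathcal S\) is defined by a condition on the weights. We do not know whether a class defined by layer sizes alone can be a universal approximator without being exact.

With a single hidden unit, the gap takes the form of a dichotomy.

\begin{theorem}\label{one}
Let \(n\ge3\). Let \(\pi\) be strictly positive, have no isolated coordinate, and be a limit of laws of networks with \(d_1=1\). Then either \(\pi\) is represented with one hidden unit, or every network that represents it has \(d_1\ge n-1\). The second case occurs for the Ising star
\[
\pi(x)\propto\exp\bigl(x_1(x_2+\cdots+x_n)\bigr).
\]
\end{theorem}

Our lower bounds use only the conditional law of \(V_0\) given \(V_1\). They therefore also apply, with finite parameters, to networks whose top two layers are undirected, and to restricted and deep Boltzmann machines.

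In \S\,\ref{sharing}, we show that width \(n\) always suffices. In \S\,\ref{posteriors}, we compare the posterior laws of \(V_1\) at opposite vertices of the cube; this is the source of the lower bounds. The three theorems are proved in \S\S\,\ref{proofgap}--\ref{proofone}.

The model is due to Neal \cite{Neal}. Universal approximation at width \(n\) was obtained by Le Roux and Bengio \cite{LB} and refined by Mont\'ufar and Ay \cite{MA}. A universal approximator is known to need \(d_1\ge n-1\), and \(d_1\ge n\) for odd \(n\); see \cite{MM} and \cite[\S\,2]{Merkh}. These bounds come from targets that narrower networks cannot even approximate, so they do not separate approximation from exactness. The idea of counting the orthants met by the vector \(U_0\) is due to Mont\'ufar and Morton \cite{MM}, who apply it to modes. We apply it to differences of posterior means. Our starting identity is a form of Holland's Dutch identity \cite{Holland}. Allman, Rhodes, Sturmfels and Zwiernik \cite{ARSZ} showed that the algebraic boundary of the mixtures of two product distributions is given by slices of rank at most one, and the second case of Theorem~\ref{one} arises from such a slice. Seigal and Mont\'ufar \cite{SM} compared a small restricted Boltzmann machine with its closure, in a parametrization that allows zeros. We know of no earlier unbounded gap between approximate and exact width for strictly positive targets.

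\section{Sharing}\label{sharing}
The next statement combines the Gray code sharing of \cite{LB} with the fixed point argument of \cite{Smirnov}. We include the proof for completeness.

\begin{proposition}\label{width}
For \(m\ge1\), every strictly positive distribution \(\mu\) on \(\{-1,1\}^m\) is represented by a network with \(2^m\) layers of \(m\) units each.
\end{proposition}

\begin{proof}
Let \(M=2^m-1\). List the vertices as \(g_0,\ldots,g_M\), so that consecutive vertices differ in one coordinate. Fix \(p\in(0,1)^M\) and \(w>0\). Give the top layer the bias \(wg_0\).

The \(i\)th layer below the top is defined as follows. Let \(a=g_{i-1}\), and let \(j\) be the coordinate in which \(a\) and \(g_i\) differ. For an input \(y\), put \(t_k=(1-a_ky_k)/2\in\{0,1\}\), and set:
\[
U(k)=wy_k\quad(k\ne j),
\qquad
U(j)=-a_j\Bigl[\sigma^{-1}(p_i)+w\Bigl(mt_j-\sum_{k\ne j}t_k\Bigr)\Bigr].
\]
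These are affine functions of \(y\). The expression \(mt_j-\sum_{k\ne j}t_k\) is zero if \(y=a\), at least \(1\) if \(y_j\ne a_j\), and at most \(-1\) otherwise. Hence, in the limit \(w\to\infty\), the layer moves a fraction \(p_i\) of the mass at \(g_{i-1}\) to \(g_i\) and fixes all other vertices.

Let \(\Phi_w(p)\) be the law of the network. It is continuous in \(p\). As \(w\to\infty\), it converges, uniformly on compact subsets of \((0,1)^M\), to the distribution
\[
\Phi(p)(g_i)=p_1\cdots p_i(1-p_{i+1}),\qquad p_{M+1}:=0.
\]
The map \(\Phi\) is a homeomorphism onto the open simplex, with inverse
\[
\Phi^{-1}(\nu)_i=\frac{\nu(g_i)+\cdots+\nu(g_M)}{\nu(g_{i-1})+\cdots+\nu(g_M)}.
\]
In the affine hull of the simplex, take a closed ball centered at \(\mu\) and contained in the open simplex. On this ball, \(\Phi_w\circ\Phi^{-1}\) converges uniformly to the identity. For large \(w\), the map
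\[
\nu\longmapsto\mu+\nu-\Phi_w\bigl(\Phi^{-1}(\nu)\bigr)
\]
therefore sends the ball into itself. Brouwer's theorem gives a fixed point \(\nu\), and then \(\Phi_w(\Phi^{-1}(\nu))=\mu\).
\end{proof}

\section{Posteriors}\label{posteriors}
Fix a network with law \(\rho\), and abbreviate:
\[
H=V_1,\qquad U=W_0H+b_0,\qquad U_j=U(j).
\]
Let \(P_x\) be the law of \(H\) given \(V_0=x\), and let \(\E_x\) be the corresponding expectation. Every \(P_x\) has full support. Write \(x^j\) for \(x\) with its \(j\)th coordinate flipped.

Since \(\sigma(-t)=e^{-t}\sigma(t)\), we have
\[
\mathbb P(V_0=x^j\mid H)=e^{-x_jU_j}\,\mathbb P(V_0=x\mid H).
\]
By Bayes' formula:
\begin{equation}\label{bayes}
\frac{P_{x^j}(H)}{P_x(H)}=\frac{\rho(x)}{\rho(x^j)}\,e^{-x_jU_j}.
\end{equation}
Taking the expectation \(\E_x\) gives the identity of \cite{Holland}:
\begin{equation}\label{dutch}
\E_x\,e^{-x_jU_j}=\frac{\rho(x^j)}{\rho(x)}.
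\end{equation}
Taking logarithms in \eqref{bayes} before the expectation gives
\begin{equation}\label{mean}
x_j\,\E_xU_j=\log\frac{\rho(x)}{\rho(x^j)}+D_j(x),
\qquad
D_j(x):=\E_x\log\frac{P_x(H)}{P_{x^j}(H)}.
\end{equation}
Here \(D_j(x)\ge0\) is a Kullback--Leibler divergence. If it vanishes, then \(P_x=P_{x^j}\). In that case \(U_j\) is constant by \eqref{bayes}, and so the coordinate \(j\) is isolated. This is the step that needs finite parameters.

Let \(F\) be a face of the cube, with set of free coordinates \(S\). For \(x\in F\), let \(\bar x\) be the opposite vertex of \(F\), obtained by flipping all coordinates in \(S\). Define:
\[
z(x):=\E_xU-\E_{\bar x}U=W_0\bigl(\E_xH-\E_{\bar x}H\bigr).
\]
This vector lies in the column space of \(W_0\). Adding \eqref{mean} at \(x\) and at \(\bar x\), we obtain
\begin{equation}\label{key}
x_j\,z_j(x)=\log\frac{\rho(x)\rho(\bar x)}{\rho(x^j)\rho(\bar x^j)}+D_j(x)+D_j(\bar x),
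\qquad j\in S.
\end{equation}

\begin{lemma}\label{rank}
Suppose that \(\rho(x)\rho(\bar x)\) is constant on \(F\), and that no coordinate in \(S\) is isolated under \(\rho\). Then the rows of \(W_0\) indexed by \(S\) are linearly independent.
\end{lemma}

\begin{proof}
In \eqref{key}, the logarithm vanishes and the divergences are positive. Thus, \(x_jz_j(x)>0\) for all \(x\in F\) and \(j\in S\). Let \(v\in\mathbb R^n\) be supported on \(S\), with \(v^{\top}W_0=0\). Choose \(x\in F\) such that \(v_j=|v_j|x_j\) for all \(j\in S\). Then:
\[
0=\langle v,z(x)\rangle=\sum_{j\in S}|v_j|\,x_jz_j(x).
\]
Hence, \(v=0\).
\end{proof}

For the error bound, we need a quantitative form of \(D_j(x)>0\). Write \(x^{ij}=(x^i)^j\).

\begin{lemma}\label{divergence}
If the output norm is at most \(B\), then for all \(x\) and all \(i\ne j\),
\[
D_j(x)\ge e^{-B}
\left(\sqrt{\frac{\rho(x^i)}{\rho(x)}}-\sqrt{\frac{\rho(x^{ij})}{\rho(x^j)}}\right)^{\!2}.
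\]
\end{lemma}

\begin{proof}
Put \(P=P_x\), \(Q=P_{x^j}\), and \(f=e^{-x_iU_i}\le e^B\). By \eqref{dutch}, the two square roots are the Euclidean norms of \(\sqrt{fP}\) and \(\sqrt{fQ}\), viewed as vectors indexed by the values of \(H\). By the triangle inequality, their squared difference is at most
\[
\sum f\,\bigl(\sqrt P-\sqrt Q\bigr)^2\le e^B\sum\bigl(\sqrt P-\sqrt Q\bigr)^2.
\]
Finally, \(\log t\le t-1\) gives
\[
D_j(x)=-2\sum P\log\sqrt{Q/P}\ge2-2\sum\sqrt{PQ}=\sum\bigl(\sqrt P-\sqrt Q\bigr)^2.
\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{gap}}\label{proofgap}
Put \(\theta=1/(4n)\) and \(\pi=\pi_n\). Then:
\begin{equation}\label{product}
\pi(x)=\frac14\prod_{j=3}^n\sigma(2\theta x_1x_2x_j)
=2^{-n}\prod_{j=3}^n\bigl(1+x_1x_2x_j\tanh\theta\bigr).
\end{equation}
The exponent in the definition of \(\pi\) has absolute value less than \(1/4\). Hence, any two values of \(\pi\) are within a factor \(e^{1/2}\) of each other, and \(\pi(x)\ge2^{-n-1}\).
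\smallskip

\emph{Step 1: approximate with five hidden units.}
Let \(V_2=(G_1,G_2)\) be uniform, and write \(V_1=(H_1,H_2,A)\). Set:
\[
U_1=B\,(G_1,\;G_2,\;G_1+G_2-1),
\]
\[
U_0(1)=BH_1,\qquad U_0(2)=BH_2,\qquad
U_0(j)=2\theta\,(2A-H_1-H_2+1)\quad(j\ge3).
\]
Since \(10\theta<1\), the output norm is \(B\).

Each of the five units \(H_1,H_2,A,V_0(1),V_0(2)\) differs from the sign of its input with probability at most \(e^{-B}\). Replace these units by the signs of their inputs. By the obvious coupling, this changes the law by at most \(5e^{-B}\) in total variation. In the modified network,
\[
V_0(1)=H_1=G_1,\qquad V_0(2)=H_2=G_2,\qquad 2A-H_1-H_2+1=G_1G_2.
\]
Its law is therefore \eqref{product}. This proves (a).
\smallskip

\emph{Step 2: find orthants met by the column space.}
Consider a network as in (b), and use the notation of \S\,\ref{posteriors}. Take \(F\) to be the whole cube, so that \(\bar x=-x\). Set:
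\[
\varepsilon:=\frac{\theta^2e^{-B}}{5}=\frac{e^{-B}}{80n^2}.
\]
Call a vertex \(y\) \emph{bad} if \(|\log\rho(y)-\log\pi(y)|>\varepsilon\). Call \(x\) \emph{clean} if no bad vertex lies within Hamming distance \(2\) of \(x\) or of \(-x\). We claim that
\begin{equation}\label{orthant}
x_jz_j(x)>0\qquad\text{for every clean \(x\) and every \(j\).}
\end{equation}

Fix such \(x\) and \(j\). Take \(i=3\) if \(j\le2\), and \(i=1\) if \(j\ge3\). Exactly one of the monomials \(x_1x_2x_k\), \(k\ge3\), contains both \(x_i\) and \(x_j\). Therefore:
\[
\left|\log\frac{\pi(x^i)}{\pi(x)}-\log\frac{\pi(x^{ij})}{\pi(x^j)}\right|=4\theta.
\]
Put:
\[
\alpha=\log\frac{\rho(x^i)}{\rho(x)},
\qquad
\alpha'=\log\frac{\rho(x^{ij})}{\rho(x^j)}.
\]
Since \(x\) is clean and \(\varepsilon\le\theta/60\le1/720\),
\[
|\alpha-\alpha'|\ge4\theta-4\varepsilon\ge3\theta,
\qquad
\min(\alpha,\alpha')\ge-\tfrac12-2\varepsilon\ge-\log2.
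\]
By the mean value theorem,
\[
\bigl|e^{\alpha/2}-e^{\alpha'/2}\bigr|\ge\frac{3\theta}{2\sqrt2}\ge\theta.
\]
Lemma~\ref{divergence} now gives \(D_j(x)\ge\theta^2e^{-B}=5\varepsilon\). Since \(\pi\) is balanced and \(x\) is clean, the logarithm in \eqref{key} is at least \(-4\varepsilon\). This proves \eqref{orthant}.
\smallskip

\emph{Step 3: count the bad vertices.}
By Schl\"afli's bound \cite{Cover}, \(n\) hyperplanes through the origin divide a space of dimension at most \(r\) into at most
\[
2\sum_{k=0}^{r-1}\binom{n-1}{k}=2^n(1-q_{n,r})
\]
regions. So the column space of \(W_0\) meets at most this many open orthants of \(\mathbb R^n\). By \eqref{orthant}, it meets the orthant of every clean vertex. Hence, at least \(2^nq_{n,r}\) vertices are not clean.

One bad vertex prevents at most
\[
2\Bigl(1+n+\binom n2\Bigr)\le2n^2
\]
vertices from being clean. Thus, there are at least \(2^nq_{n,r}/(2n^2)\) bad vertices. At each of them,
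\[
|\rho(y)-\pi(y)|\ge(1-e^{-\varepsilon})\,\pi(y)\ge2^{-n-2}\varepsilon.
\]
Summing and dividing by \(2\), we find:
\[
\|\rho-\pi\|_{\rm TV}\ge\frac{q_{n,r}\,\varepsilon}{16n^2}
=\frac{q_{n,r}}{1280\,n^4}\,e^{-B}.
\]
Every network has finite output norm, and \(\rank W_0\le d_1\). So \(d_1<n\) implies \(\rho\ne\pi\). This proves (b).
\smallskip

\emph{Step 4: represent exactly at width \(n\).}
Take \(d_1=n\) and \(U_0=2V_1\). Then:
\[
\E\bigl[V_0(j)\mid V_1\bigr]=\kappa V_1(j),
\qquad \kappa=\tanh1>\tfrac34.
\]
Passing through this layer multiplies each Fourier coefficient of degree \(k\) by \(\kappa^k\). Define \(\mu\) by dividing the Fourier coefficients of \(\pi\) by these factors. In the multilinear expansion of \eqref{product}, a product of \(s\) nonconstant terms has degree at most \(s+2\). Also, \(\kappa^{-1}\tanh\theta\le1/(3n)\). Hence:
\[
2^n\mu(h)\ge1-\kappa^{-2}\Bigl[\Bigl(1+\frac1{3n}\Bigr)^{n-2}-1\Bigr]
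\ge1-\frac{16}{9}\bigl(e^{1/3}-1\bigr)>0.
\]
So \(\mu\) is a strictly positive distribution. Generate \(V_1\) with law \(\mu\) by Proposition~\ref{width}. Then \(V_0\) has law \(\pi\), which proves (c). \qed

\section{Proof of Theorem~\ref{singular}}\label{proofsingular}
If \(\pi\) is balanced and has no isolated coordinate, then Lemma~\ref{rank}, applied to the whole cube, gives \(\rank W_0=n\) for every network that represents \(\pi\). For (b), it remains to represent all other strictly positive distributions in \(\mathcal S\).
\smallskip

\emph{Step 1: build a singular layer.}
Fix \(\beta\in\mathbb R\) and \(w>0\). For an input \(h\in\{-1,1\}^n\), let \(s=(h_1+\cdots+h_n)/n\), and set:
\[
U(j)=w^3(h_j-s)+ws\quad(j<n),
\qquad
U(n)=\beta-w^{-2}\sum_{j<n}U(j).
\]
The last row of the weight matrix is a linear combination of the others, so the matrix is singular. Since \(\sum_{j\le n}(h_j-s)=0\),
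\[
U(n)=\beta+w(h_n-s)-\frac{(n-1)s}{w}.
\]
Let \(K_w\) be the \(2^n\times2^n\) transition matrix of this layer, and write
\[
\one=(1,\ldots,1,1),\qquad u=(1,\ldots,1,-1).
\]
Let \(w\to\infty\). If \(h\ne\pm\one\), then \(h_j(h_j-s)\ge2/n\), and so \(h_jU(j)\to\infty\) for every \(j\le n\). If \(h=\pm\one\), then \(U(j)=\pm w\) for \(j<n\), and \(U(n)\to\beta\). Hence, \(K_w\) converges to a matrix \(K\) that performs two linked sharings:
\[
\one\longmapsto u\ \text{ with probability }\sigma(-\beta),
\qquad
-\one\longmapsto-u\ \text{ with probability }\sigma(\beta).
\]
All other mass stays in place. In a suitable order of the vertices, \(K\) is triangular with positive diagonal. Thus, it is invertible.
\smallskip

\emph{Step 2: represent the unbalanced distributions.}
Let \(\pi\) be strictly positive and not balanced. Then \(\pi(x)\pi(-x)\) takes different values at the two ends of some edge of the cube. Permuting the visible units and changing their signs preserves \(\mathcal S\) and commutes with \(x\mapsto-x\). We may therefore assume that
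\[
\pi(\one)\pi(-\one)<\pi(u)\pi(-u).
\]
This allows us to choose \(\beta\) with
\begin{equation}\label{beta}
\frac{\pi(\one)}{\pi(u)}<e^\beta<\frac{\pi(-u)}{\pi(-\one)}.
\end{equation}
The row vector \(\mu=\pi K^{-1}\) agrees with \(\pi\) except at four vertices, where
\begin{align*}
\mu(\one)&=\pi(\one)/\sigma(\beta),
&\mu(u)&=\pi(u)-e^{-\beta}\pi(\one),\\
\mu(-\one)&=\pi(-\one)/\sigma(-\beta),
&\mu(-u)&=\pi(-u)-e^{\beta}\pi(-\one).
\end{align*}
By \eqref{beta}, all entries of \(\mu\) are positive. Hence, for large \(w\), the matrix \(K_w\) is invertible and
\[
\mu_w:=\pi K_w^{-1}
\]
has positive entries. They sum to \(1\), because \(K_w\) is stochastic. Represent \(\mu_w\) by Proposition~\ref{width}, and append the singular layer. The resulting network belongs to \(\mathcal S\) and has law \(\mu_wK_w=\pi\).

The polynomial \(\pi(\one)\pi(-\one)-\pi(u)\pi(-u)\) does not vanish identically on the simplex. So the strictly positive unbalanced distributions are dense, and (a) follows.
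\smallskip

\emph{Step 3: handle an isolated coordinate.}
Let \(\pi\) be strictly positive, with an isolated coordinate. By Proposition~\ref{width}, the marginal of the other coordinates is represented with \(2^{n-1}\) layers of \(n-1\) units. Add one unconnected unit to every layer. In the visible layer, choose its bias to give the law of the isolated coordinate. Add unconnected layers on top until there are \(2^n+1\) layers. The output matrix has a zero row, so the network belongs to \(\mathcal S\). This completes (b).
\smallskip

\emph{Step 4: exclude rank \(n-2\).}
Here we argue with modes, as in \cite{MM}. Call \(x\) \emph{even} if \(x_1\cdots x_n=1\). The distributions satisfying
\[
\rho(x)>\rho(x^j)\qquad\text{for all even \(x\) and all \(j\)}
\]
form a nonempty relatively open subset of the simplex. Suppose that one of them is the law of a network with \(\rank W_0\le n-2\). Then there is \(v\ne0\) with
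\[
v^{\top}W_0=0,\qquad v_n=0.
\]
Using the last coordinate to adjust the parity, choose even vertices \(x\) and \(y\) such that \(v_j=|v_j|x_j=-|v_j|y_j\) for all \(j\). By \eqref{mean}, both \(x_j\E_xU_j\) and \(y_j\E_yU_j\) are positive for all \(j\). Hence:
\[
\langle v,\E_xU\rangle>0>\langle v,\E_yU\rangle.
\]
But both inner products equal \(\langle v,b_0\rangle\). This contradiction proves (c). \qed

\section{Proof of Theorem~\ref{one}}\label{proofone}
The law of a network with \(d_1=1\) is a mixture of two product distributions. By compactness, the same holds for the limit:
\[
\pi=\lambda\nu+(1-\lambda)\nu',
\]
where the product distributions \(\nu\) and \(\nu'\) may have zeros. Since \(\pi\) has no isolated coordinate, \(0<\lambda<1\).

Suppose that \(\nu\) and \(\nu'\) are strictly positive. Take one hidden unit \(H\) with bias \(\sigma^{-1}(\lambda)\). Choose \(W_0\) and \(b_0\) so that \(b_0+W_0\) and \(b_0-W_0\) are the vectors of log-odds of \(\nu\) and \(\nu'\). This network represents \(\pi\).

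Otherwise, one of the two, say \(\nu'\), vanishes on a facet \(F=\{x:x_i=a\}\). On this facet, \(\pi=\lambda\nu\). Writing \(\nu_j\) for the marginals of \(\nu\), we get
\[
\pi(x)\pi(\bar x)=\lambda^2\nu_i(a)^2\prod_{j\ne i}\nu_j(1)\nu_j(-1),
\qquad x\in F.
\]
The right-hand side is constant. By Lemma~\ref{rank}, every network that represents \(\pi\) has
\[
d_1\ge\rank W_0\ge n-1.
\]

Finally, let \(H\) be uniform on \(\{-1,1\}\), and set:
\[
U_0(1)=wH,\qquad U_0(j)=2H\quad(j\ge2).
\]
As \(w\to\infty\), the law of this network converges to the Ising star. The star is strictly positive and has no isolated coordinate, and \(\pi(x)\pi(\bar x)\) is constant on its facet \(\{x_1=1\}\). Lemma~\ref{rank} again gives \(d_1\ge n-1\). \qed

\end{document}
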